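# A Stopping-Time Proof of Expert-Level Privacy in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharma et al. (2025) protect the experts behind an offline reinforcement learning (RL) dataset by releasing only those trajectory prefixes that pass a noisy consensus test. The privacy analysis is delicate because the experts both generate a trajectory and decide how much of it to release. We give a short proof of their guarantee, in the sampling model of their analysis, that treats these two roles separately. A trajectory cut at its first unpopular prefix is already purely differentially private, and the test rarely reads beyond the cut. The guarantee then follows from one chain of three inequalities, without computing the probability of any output. The proof applies directly to continuous state spaces and saves a factor of the horizon in the per-trajectory $\delta$.

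## 1 INTRODUCTION

Offline RL learns from trajectories logged by behavioural policies, or experts. When these policies are confidential, the learner's output should change little if an expert is added or removed together with all of its data. Sharma et al. (2025) introduced this requirement, *expert-level* differential privacy (DP), and proposed a two-stage method for it. The first stage uses the Sparse Vector Technique (SVT) to release prefixes that many experts could have produced. The second trains on those prefixes without noise, and on the other data with DP-SGD (Abadi et al., 2016).

Their main theorem is that the first stage is private. The usual SVT guarantee does not suffice, since the queries are prefixes of a trajectory drawn from the private experts themselves.

**Contributions:**

- We reprove their guarantees for one trajectory and for the whole release (their Theorems 5.3 and 5.5), with the same parameters. Their bound for the pipeline (Theorem 5.6) follows by the same sequential composition.
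- Our per-trajectory $\delta$ is smaller by a factor of the horizon $L$, which permits a lower release threshold.

**Our Proof:** We replace the expert set by its neighbour in two steps, first where the trajectory is sampled and then where it is tested. For the first step we cut the trajectory as soon as its count, the total likelihood of its actions over all experts, falls to a threshold. One action cannot reduce the count by much, so the count at the cut is still large and a single expert barely affects it. The second step is ordinary SVT on a fixed trajectory.

**Note on Scope:** Like the original analysis, we treat the rounds as independent draws from the experts. We also state two conditions that its composition steps leave implicit: an upper bound on $\varepsilon_1$, and privacy of the second stage given the release. Appendix B shows that neither can simply be dropped. It is not used in the proof.

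## 2 RELATED WORK

**Comparison to the Original Proof:** The only earlier proof we know is that of Sharma et al. (2025). It expands the probability of each released prefix as a sum over the next, unreleased action. It then distinguishes complete from incomplete trajectories, large from small counts of the prefix, and large from small counts of each one-action extension. Three auxiliary lemmas handle these cases, and summing the errors over all prefixes costs a factor $L$.

We keep three elementary estimates from that proof and derive them again: a large count is stable under a change of one expert, one action shrinks a count by at most the factor $p_{min}$, and the noise has a small tail. The cut and the two-step replacement take the place of the expansion, the case analysis and the summation.

**Background on Noisy Threshold Tests:** SVT originates with Dwork et al. (2009), and we use the version in Dwork and Roth (2014). Charging a false acceptance to $\delta$ is familiar from propose-test-release (Dwork and Lei, 2009). Close to the present mechanism, Bindschaedler et al. (2017) generate a record from a random private seed and release it if a noisy count of plausible seeds is large. They apply one test per record, so no stopping time arises. Zhu et al. (2020) obtain privacy for popular prefixes by sampling users and thresholding. Hybrid arguments and change of measure at a stopping time are standard tools.

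## 3 PRELIMINARIES

### 3.1 Offline RL

The environment has a measurable state space, a discrete action space, an initial distribution $\rho$ and a transition kernel $P$. A trajectory is $\tau=(s_1,a_1,\dots,s_L,a_L,s_{L+1})$, where the horizon $L\ge1$ is public. Shorter episodes are padded with an absorbing state, and rewards play no role. For $0\le k\le L$, the prefix with $k$ actions is $\tau_k=(s_1,a_1,\dots,a_k,s_{k+1})$. In particular, $\tau_0=(s_1)$.

### 3.2 Differential Privacy

**Definition 3.1 (Expert-level DP).** Two finite nonempty sets of policies are *neighbours* if one is the other with one expert added. An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if, for all neighbours $\Pi,\Pi'$ and all events $E$,
$$\Pr[\mathcal M(\Pi)\in E]\le e^{\varepsilon}\Pr[\mathcal M(\Pi')\in E]+\delta .$$

We use two standard facts, both also used in the original proof. Here $\mathrm{Lap}(b)$ has density $e^{-|x|/b}/(2b)$.

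**Fact 3.2 (SVT; Dwork and Roth, 2014, Theorem 3.23).** *Let $\eta\sim\mathrm{Lap}(2/\varepsilon)$ and $\nu_1,\dots,\nu_L\sim\mathrm{Lap}(4/\varepsilon)$ be independent, and fix $t\in\mathbb R$. For $q\in\mathbb R^L$, let $K(q)$ be the largest $k\in\{0,\dots,L\}$ such that $q_j+\nu_j>t+\eta$ for all $1\le j\le k$. If $\|q-q'\|_\infty\le1$, then $\Pr[K(q)=k]\le e^{\varepsilon}\Pr[K(q')=k]$ for every $k$.*

Appendix A.3 recalls its short proof.

**Fact 3.3 (Composition; Kairouz et al., 2015, Section 3 and Theorem 3.4).** *Under adaptive composition, the parameters $\varepsilon$ and $\delta$ add. Moreover, for every $\tilde\delta\in(0,1)$, the composition of $T$ algorithms that are each $(\varepsilon_0,\delta_0)$-DP is*
$$\Big(\tfrac12T\varepsilon_0^2+\varepsilon_0\sqrt{2T\log(1/\tilde\delta)},\ \ T\delta_0+\tilde\delta\Big)\text{-DP}.$$

We have simplified their bound using $(e^{\varepsilon_0}-1)/(e^{\varepsilon_0}+1)\le\varepsilon_0/2$.

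### 3.3 Problem Setup

**Assumption 3.4.** Every admissible policy can be evaluated and satisfies $\pi(a\mid s)\ge p_{min}$ for all $s$ and $a$.

We take $p_{min}>0$, since otherwise the threshold below is infinite and nothing is released. The *count* of a prefix is
$$c_\Pi(\tau_k)=\sum_{\pi\in\Pi}\prod_{j=1}^k\pi(a_j\mid s_j),\qquad\text{so that } c_\Pi(\tau_0)=|\Pi| .$$
Each summand lies in $[0,1]$, and each new factor lies in $[p_{min},1]$. Hence, for neighbours $\Pi,\Pi'$,
$$|c_\Pi(\tau_k)-c_{\Pi'}(\tau_k)|\le1,\qquad p_{min}\,c_\Pi(\tau_{k-1})\le c_\Pi(\tau_k)\le c_\Pi(\tau_{k-1}).\tag{1}$$

**Sampling.** To *sample from $\Pi$* is to choose an expert uniformly and generate a trajectory with it. The prefix $\tau_k$ then has density
$$c_\Pi(\tau_k)/|\Pi|\tag{2}$$
with respect to $\rho(ds_1)\prod_{j\le k}P(ds_{j+1}\mid s_j,a_j)$, with counting measure on the actions. This reference measure does not depend on the experts.

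## 4 ALGORITHM

We recall the release algorithm of Sharma et al. (2025). Given $\varepsilon_1>0$, $\delta_1\in(0,1)$ and a number of rounds $T$, set
$$\varepsilon'=\frac{\varepsilon_1}{\sqrt{32T\log(2/\delta_1)}},\quad \delta'=\frac{\delta_1}{2TL},\quad c_{min}=\frac1{1-e^{-\varepsilon'}},\quad \theta=\frac{c_{min}}{p_{min}},\quad B=\frac4{\varepsilon'}\log\frac1{\delta'} .$$

**Algorithm $\mathcal A$ (one round).**

1. Sample $\tau$ from $\Pi$.
2. Draw independent noise variables $\eta\sim\mathrm{Lap}(2/\varepsilon')$ and $\nu_1,\dots,\nu_L\sim\mathrm{Lap}(4/\varepsilon')$.
3. For $j=1,\dots,L$, say that test $j$ *passes* if $c_\Pi(\tau_j)+\nu_j>\theta+B+\eta$.
4. Output $Y_\Pi=\tau_K$, where $K$ is the number of passes before the first failure ($K=L$ if no test fails).

**Algorithm $\mathcal A_{DR}$ (data release).** Run $\mathcal A$ independently $T$ times. Return the set $D_{stable}$ of outputs that contain at least one action.

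**Note on Sampling:** This is the algorithm analysed in Section 5 of Sharma et al. (2025). Their pseudocode reads the $T$ trajectories from a shuffled log. Neither their proof nor ours addresses the dependence caused by sampling without replacement.

## 5 PRIVACY ANALYSIS

Fix neighbours $\Pi,\Pi'$, either of which may be the larger. We keep the two roles of the experts apart in the notation:

- The subscript in $\Pr_\Pi$ names the set from which $\tau$ is sampled. The noise is always independent of $\tau$.
- The subscript in $Y_\Pi$ names the set whose counts are tested.

Define the *cut* $\kappa$ as the first $k\in\{0,\dots,L\}$ with $c_\Pi(\tau_k)\le\theta$, and put $\kappa=L$ if there is none. The cut is always computed from $\Pi$, whichever set generated $\tau$. We need two lemmas, both proved in Appendix A.

**Lemma 5.1.** *Every event $F$ determined by the cut trajectory $\tau_\kappa$ satisfies $\Pr_\Pi[F]\le e^{\varepsilon'}\Pr_{\Pi'}[F]$.*

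In words, changing the sampler costs only $\varepsilon'$, provided that nothing beyond the cut is read.

**Lemma 5.2.** *For each $j$, $\Pr[\nu_j-\eta>B]\le\delta'$.*

So a prefix whose count is at most $\theta$ rarely passes its test.

**Theorem 5.3.** *Under Assumption 3.4, $\mathcal A$ is $(2\varepsilon',\delta')$-DP. In particular, it is $(2\varepsilon',\delta_1/(2T))$-DP.*

*Proof.* Let $h=\max(\kappa,1)$ and $G=\{\nu_h-\eta\le B\}$. Since $h$ is independent of the noise, Lemma 5.2 gives $\Pr_\Pi[G^c]\le\delta'$.

Let $E$ be a set of outputs. Once the noise is fixed, the event $G\cap\{Y_\Pi\in E\}$ is determined by $\tau_\kappa$. This is immediate if $\kappa=L$. If $\kappa<L$, then $c_\Pi(\tau_h)\le\theta$ by (1), so test $h$ fails on $G$. The output is then a prefix of $\tau_{h-1}$ selected by the earlier tests, and $h-1\le\kappa$. Therefore
$$
\begin{aligned}
\Pr\nolimits_\Pi[Y_\Pi\in E]
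&\le \Pr\nolimits_\Pi[G,\ Y_\Pi\in E]+\delta'\\
&\le e^{\varepsilon'}\Pr\nolimits_{\Pi'}[Y_\Pi\in E]+\delta' &&\text{(fix the noise, apply Lemma 5.1, drop } G)\\
&\le e^{2\varepsilon'}\Pr\nolimits_{\Pi'}[Y_{\Pi'}\in E]+\delta' &&\text{(fix } \tau\text{, apply Fact 3.2).}
\end{aligned}
$$
In the last step, the output for fixed $\tau$ is a function of $K$, and the two vectors of counts differ by at most $1$ in each coordinate by (1). ∎

**Theorem 5.4.** *Under Assumption 3.4, $\mathcal A_{DR}$ is $(\varepsilon_1,\delta_1)$-DP for all $0<\varepsilon_1\le8\log(2/\delta_1)$.*

*Proof.* Apply Fact 3.3 with $\varepsilon_0=2\varepsilon'$, $\delta_0=\delta'$ and $\tilde\delta=\delta_1/2$. The resulting parameters are
$$\frac{\varepsilon_1^2}{16\log(2/\delta_1)}+\frac{\varepsilon_1}2\le\varepsilon_1\qquad\text{and}\qquad T\delta'+\frac{\delta_1}2\le\delta_1 .$$
Forming $D_{stable}$ from the $T$ outputs is post-processing. ∎

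The original statement gives no range for $\varepsilon_1$, but its proof invokes Corollary 3.21 of Dwork and Roth (2014), which assumes $\varepsilon_1<1$. Our range contains that one, as well as every setting in the original experiments. With no upper bound the statement is false (Appendix B.1).

**Theorem 5.5.** *In the setting of Theorem 5.4, suppose that the training stage is $(\varepsilon_2,\delta_2)$-DP conditionally on each value of $D_{stable}$. Then the whole pipeline is $(\varepsilon_1+\varepsilon_2,\delta_1+\delta_2)$-DP.*

*Proof.* Combine Theorem 5.4 with the first part of Fact 3.3. ∎

The hypothesis is the premise of the sequential composition that Sharma et al. (2025) apply to their DP-SGD stage. It holds for any expert-level $(\varepsilon_2,\delta_2)$-DP learner whose private data are generated independently of the $T$ rounds. If the learner instead reuses the remainder of the screened log, it is an assumption, here as in the original (Appendix B.2).

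**Note on the Horizon:** The proof of Theorem 5.3 works for any $\delta'\in(0,1)$ and pays for only one test. Theorem 5.4 therefore remains true with $\delta'=\delta_1/(2T)$. This lowers the threshold by $(4/\varepsilon')\log L$ and makes it independent of the horizon.

## 6 CONCLUSION

Stable-prefix release is private because the cut trajectory is a private sample and the release almost never depends on anything beyond it. Once the sampler has been changed, the standard SVT guarantee finishes the proof. It would be useful to extend the analysis to sampling without replacement, and to justify reusing the screened log in DP-SGD.

## A Theorem Proofs

### A.1 Proof of Lemma 5.1

Write $m=|\Pi|$, $m'=|\Pi'|$, $c=c_\Pi(\tau_\kappa)$ and $c'=c_{\Pi'}(\tau_\kappa)$. The event $F\cap\{\kappa=k\}$ is determined by $\tau_k$. Integrating the density (2) over this event and summing over $k$, we see that it suffices to show $c'/m'\ge e^{-\varepsilon'}c/m$.

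If $\kappa=0$, both ratios equal $1$. Otherwise, (1) and the minimality of $\kappa$ give $c\ge p_{min}\,c_\Pi(\tau_{\kappa-1})>p_{min}\theta=c_{min}$, and so
$$\frac{c'}{m'}\ \ge\ \frac{c-1}{m}\ \ge\ \Big(1-\frac1{c_{min}}\Big)\frac cm\ =\ e^{-\varepsilon'}\frac cm .$$
For the first inequality, removing an expert gives $c'\ge c-1$ and $m'<m$. Adding one gives $c'/m'\ge c/(m+1)\ge(c-1)/m$, because $c\le m$. ∎

### A.2 Proof of Lemma 5.2

For every real $x$ we have $\Pr[\nu_j>x]\le\frac12e^{-\varepsilon'x/4}$. The Laplace moment generating function gives $\mathbb E\,e^{-\varepsilon'\eta/4}=1/(1-\frac14)=\frac43$. Conditioning on $\eta$,
$$\Pr[\nu_j>B+\eta]\le\tfrac12e^{-\varepsilon'B/4}\cdot\tfrac43=\tfrac23\delta' .\qquad∎$$

### A.3 Proof of Fact 3.2

This is the textbook argument. Subtract $1$ from $\eta$ and, if $k<L$, subtract $2$ from $\nu_{k+1}$. When $q$ is replaced by $q'$ at the same time, the first $k$ passes remain passes and a failure at $k+1$ remains a failure. The translation therefore maps $\{K(q)=k\}$ into $\{K(q')=k\}$. It changes the noise density by a factor of at most $e^{\varepsilon/2}e^{2\varepsilon/4}=e^{\varepsilon}$. ∎

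## B On the Composition Hypotheses

Both examples use $L=1$, two actions, a nonatomic initial distribution and $p_{min}=1/4$. The experts act uniformly at random and differ only at an unreachable state. With $m$ experts, a round contributes to $D_{stable}$ with probability $\Phi(m/2-\theta-B)$. Here $\Phi$ is the distribution function of $\eta-\nu_1$, which is continuous and strictly increasing.

### B.1 An Upper Bound on $\varepsilon_1$ Is Needed

Fix $\delta_1$ and put $\varepsilon_1=\sqrt{32T\log(2/\delta_1)}$, so that $\varepsilon'=1$. Take $m=\lceil2(\theta+B)\rceil$. The release probabilities with $m$ and $m+1$ experts differ by at least
$$g=\min_{0\le x\le1/2}\big(\Phi(x+\tfrac12)-\Phi(x)\big)>0,$$
which does not depend on $T$.

Consider the event that $|D_{stable}|/T$ exceeds the midpoint of these two probabilities. By Hoeffding's inequality, it has probability at least $1-e^{-g^2T/2}$ with $m+1$ experts and at most $e^{-g^2T/2}$ with $m$ experts. Thus $(\varepsilon_1,\delta_1)$-DP would require
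$$1-e^{-g^2T/2}\le e^{\varepsilon_1-g^2T/2}+\delta_1 .$$
This fails for large $T$, since $\varepsilon_1=O(\sqrt T)$.

### B.2 The Second Stage Must Be Private Given the Release

Li et al. (2012) observed that privacy which relies on secret sampling can fail under composition. A similar failure occurs here.

Take $T=1$, $\varepsilon_1=1/2$ and $\delta_1=\delta_2=m^{-2}$. Since $\theta+B=O(\log^{3/2}m)$, we can fix $m\ge5$ large enough that the release probability is at least $1/2$. Give each expert a log of $N\ge2$ trajectories, draw $\tau$ from the chosen expert's log, and remove it if it is released.

For each $i\le m+1$, let the second stage report whether expert $i$ has exactly $N-1$ trajectories left, flipping each answer independently with probability $f=1/(1+e^{\varepsilon_2})$. One expert's data affect only one answer, so this is an expert-level $(\varepsilon_2,0)$-DP function of the remaining data.

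Consider the event that a trajectory is released and only $i=m+1$ receives the answer "yes".

- With experts $1,\dots,m+1$, its probability is at least $(1-f)^{m+1}/(2m+2)$.
- With experts $1,\dots,m$, it requires two flips, so its probability is at most $e^{-2\varepsilon_2}$.

Letting $\varepsilon_2\to\infty$, the guarantee $(\varepsilon_1+\varepsilon_2,\delta_1+\delta_2)$ would force $1/(2m+2)\le2/m^2$, which is false for $m\ge5$. This example does not concern DP-SGD itself. It shows that expert-level privacy of the learner alone does not justify reusing the log.
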